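# Width must reach the dimension: a sharp threshold for learning cumulants with unconstrained diffusion denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-neuron diffusion denoiser finds a hidden non-Gaussian direction in polynomial time when its weights are kept on the sphere, but collapses towards zero when they are not. Experiments suggest that width cures the collapse. We determine how much width is needed. For tied-weight denoisers with $m\le d$ neurons in dimension $d$, a smooth odd activation and orthogonal initial weights, we compute the recovery time of gradient flow and of small-step online SGD. With a frozen skip connection, the fourth cumulant takes time $\exp(\Omega(d/\log d))$ at every such width. With a trained one, the time is polynomial exactly when $d-m=O(\log^2 d)$. A sixth cumulant is recovered in polynomial time at width $d$ and never at width $d-1$. Even at width $d$, order eight takes exponential time and higher orders are never recovered. We also prove superpolynomial lower bounds for independent Gaussian initial weights.

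## 1 Introduction

Diffusion models pick up the low-order statistics of their data before the high-order ones. Bardone, Merger and Goldt [1] explain this with the *diffusion information exponent* $k$. Building on Ben Arous, Gheissari and Jagannath [2], they show that a one-neuron denoiser trained on the sphere needs about $d^{k-1}$ samples to find a direction that first appears in the cumulant of order $k$.

They also find that the neuron contracts towards the origin once the spherical constraint is removed. In their experiments a wide network escapes this contraction. They suggest repulsion between neurons as the cause and leave the mechanism open.

Related work does not settle this question. Wang [3] proves barriers of order $d^{k-1}$ for frozen features, kernels and one spherical unit, and gives a two-stage learner that uses $O(d^{k/2}\log d)$ samples. Barzilai and Shamir [4] prove a lower bound of order $d^{k-1}$, up to logarithms, for unconstrained SGD on supervised multi-index models. These barriers are polynomial for fixed $k$. Xu and Du [5] and Zhang et al. [6] show that overparametrised models can converge slowly, but do not study the search for a non-Gaussian direction.

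We show that the outcome is decided by width and skip connection together. For our **main theoretical results**,

1. we prove that the contraction occurs for every non-linear Lipschitz activation (Section 2);
2. we compute the recovery time $T$ of the fourth cumulant at every width $m\le d$, including the constant in the exponent (Section 4.1);
3. we classify all higher even orders (Section 4.2);
4. we prove lower bounds for independent initial weights, including widths above $d$ (Section 4.4).

The table gives $T$ for orthogonal initial weights and $m\to\infty$.

| | $k=4$ | $k=6$ | $k=8$ | $k\ge10$ |
|---|---|---|---|---|
| frozen skip, $m\le d$ | $e^{\Theta(d/\log m)}$ | $\infty$ | $\infty$ | $\infty$ |
| trained skip, $m<d$ | $d^{3/2+o(1)}e^{\Theta((d-m)/\log m)}$ | $\infty$ | $\infty$ | $\infty$ |
| trained skip, $m=d$ | $\Theta((d/\log d)^{3/2})$ | $\Theta((d/\log d)^{6})$ | $e^{\Theta((d/\log d)^3)}$ | $\infty$ |

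Several ingredients come from earlier work. We split SGD into drift and martingale as in [2]. That tied weights impose a soft orthogonality constraint was observed by Le et al. [7]. A gap between initial overlaps is used to select a winning neuron by Ren et al. [8], among others. The Riccati equation in Appendix A.7 is familiar from linear networks [9].

## 2 A contraction that no activation avoids

We study the tied-weight denoiser with a skip connection [1, 10],

$$S(x)=-x-F(x),\qquad F(x)=bx+W^\top\sigma(Wx),\tag{1}$$

where $b\in\mathbb R$ and $W\in\mathbb R^{m\times d}$ has rows $w_i$. The skip connection is *frozen* if $b\equiv0$ and *trained* otherwise.

Until a neuron finds the hidden direction, the inputs look standard Gaussian. Their score is $-x$, so the excess loss is $\frac12\mathbb E\|F\|^2$. For $g\sim\mathcal N(0,1)$ and $u=\sqrt q\,g$, define

$$V_0(q)=\tfrac q2\,\mathbb E\,\sigma(u)^2,\qquad P(q)=\mathbb E[u\sigma(u)],\qquad V_1=V_0-\tfrac12P^2 .$$

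If $\sigma$ is odd and $WW^\top=qI$, the excess loss is $\frac d2b^2+m(V_0+bP)$. Freezing $b$, or minimising over it, leaves $mV(q)$, where

$$V=\iota V_0+(1-\iota)V_1,\qquad \iota=\begin{cases}1&\text{(frozen skip)},\\ 1-m/d&\text{(trained skip)}.\end{cases}$$

**Lemma 2.1.** *For every non-linear Lipschitz $\sigma$ and every $q>0$,*

$$V_0'=\tfrac14\mathbb E\big[(1+g^2)\sigma(u)^2\big]>0,\qquad V_1'=\tfrac14\mathbb E\big[(1+g^2)(\sigma(u)-uP/q)^2\big]>0,$$

*and $|PP'|\le V_0'$.*

The proof is in Appendix A.2. For white inputs, the contraction coefficient $\Lambda$ of [1] equals $-2V_0'(\|w\|^2)$, by Gaussian integration by parts. It is therefore always negative, and rescaling $\sigma$ as proposed in [1] cannot change its sign.

What can change is the speed of the contraction. For smooth odd $\sigma$ with $a=\sigma'(0)\neq0$ and $a_3=\sigma'''(0)\ne0$, the lemma gives, uniformly in $\iota\in[0,1]$,

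$$V'(q)=(1+O(q))\,U(q),\qquad U(q)=\iota a^2q+\tfrac13a_3^2q^3 .\tag{2}$$

Under $\dot q=-4qV'(q)$, the squared norm decays like $\tau^{-1}$ in the training time $\tau$ if $\iota>0$. It decays like $\tau^{-1/3}$ if $\iota=0$, because the skip connection then cancels the whole linear part of the network. A cumulant of order $k$ turns the neurons at a speed proportional to $q^{k/2-1}$, so recovery should depend on the growth of $\int q^{k/2-1}d\tau$. The rest of the paper makes this heuristic rigorous.

## 3 Setup

### 3.1 Denoising diffusion

Fix a diffusion time $t>0$ and put $\Delta=1-e^{-2t}$. A clean input $x_0$ is observed as $x=e^{-t}x_0+\sqrt\Delta\,\xi$, with $\xi\sim\mathcal N(0,I_d)$. The sample loss is $\frac12\|S(x)+\xi/\sqrt\Delta\|^2$, and $\mathcal L(W,b)$ is its expectation.

### 3.2 Input distribution

For a unit vector $v$, the *spike*, let $x_0=\nu_0v+x_\perp$ with $x_\perp\sim\mathcal N(0,I-vv^\top)$. The latent variable $\nu_0$ is independent of $x_\perp$. Its law is fixed, symmetric, sub-Gaussian and not Gaussian, with variance one.

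Write $\nu=v\cdot x$, and let $k=2p+2\ge4$ be the first order at which

$$\kappa=\mathbb E\nu^k-\mathbb Eg^k\ne0 .$$

For a generic activation, $k$ is the diffusion information exponent. The mixed cumulant model [1, 11] with no covariance spike has $k=4$ and $\kappa=-2\beta_v^2e^{-4t}$, where $\beta_v$ is its signal-to-noise ratio.

### 3.3 Denoiser and learning algorithm

Except in Section 4.4, we take $1\le m\le d$ and start from $b=0$ and a uniformly random $W_0$ with orthonormal rows. Put $\gamma=m/d$ and $\mu_0=\max_i|w_i(0)\cdot v|$.

We run online SGD without projection for $n$ steps, with step size

$$\eta\le d^{-3}n^{-1/2}.\tag{3}$$

The dependence on $n$ is the same as in the condition $\eta\ll(nd)^{-1/2}$ of [1]. We place no upper bound on $n$.

Step $j$ occurs at time $\tau=\eta j$. After time $\eta n$ we continue with the gradient flow of $\mathcal L$, so the choice $n=0$ gives pure gradient flow. As in the experiments of [1], we measure learning by the largest normalised overlap:

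$$T=\inf\Big\{\tau:\ \max_i\frac{|w_i\cdot v|}{\|w_i\|}\ge\rho\Big\}.$$

SGD recovers the spike within its $n$ steps exactly when $T\le\eta n$. By (3), this requires $n\ge d^6T^2$ samples.

## 4 Theoretical analysis of unconstrained training

**Assumption 4.1.** The activation $\sigma$ is odd and smooth, and each derivative of order at least one is bounded. Moreover $a\ne0$, $a_3\ne0$, and

$$\chi:=-\frac{k\,\kappa\,\sigma^{(k-1)}(0)}{(k-1)!}>0 .$$

The sign condition says that the spike attracts small neurons. For every input distribution above, one of $\pm\tanh$ satisfies the assumption.

Throughout, $\rho$ is any constant in $(0,\rho_0]$, where $\rho_0>0$ depends only on $\sigma$ and the law of $\nu$. All statements hold under Assumption 4.1, with probability tending to one as $d\to\infty$.

### 4.1 The fourth cumulant needs almost full width

**Proposition 4.2 (Positive result).** *If $k=4$, $m=d$ and the skip connection is trained, then $T=\Theta\big((d/\log d)^{3/2}\big)$.*

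**Proposition 4.3 (Negative result, with the exact exponent).** *If $k=4$, then for every $1\le m\le d$ and either kind of skip connection,*

$$\log T=(1+o(1))\left[\frac32\log d+\frac{4a^2}{\chi}\,\frac{\iota}{(2-\gamma)\mu_0^2}\right].\tag{4}$$

*Here $\mu_0^2\le3(\log d)/d$, and $\mu_0^2=(2+o(1))(\log m)/d$ if $m\to\infty$.*

The proofs are in Appendices A.3–A.6. With a trained skip connection, $T$ is polynomial if and only if $d-m=O(\log^2d)$. At $m=d$, SGD succeeds with $n=d^9$ and equality in (3). We have not optimised this power.

With a frozen skip connection, $T=\exp(\Omega(d/\log d))$ at every width up to $d$. Repulsion keeps the neurons nearly orthogonal throughout the search, but it does not rescue them. In fact, raising $\gamma$ from a small constant to one nearly doubles $\log T$.

### 4.2 For higher cumulants, one missing neuron prevents recovery

**Proposition 4.4.** *Let $k\ge6$. If the skip connection is frozen, or if $m\le d-1$, then $T=\infty$. If it is trained and $m=d$, then*

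1. *$T=\Theta\big((d/\log d)^6\big)$ for $k=6$;*
2. *$\log T=(1+o(1))\dfrac{a_3^2}{6\chi}\Big(\dfrac d{\log d}\Big)^3$ for $k=8$;*
3. *$T=\infty$ for $k\ge10$.*

The proof is in Appendix A.6. The polynomial hierarchy $d^{k-1}$ of [1] thus has no analogue for unconstrained training at these widths. Only the orders four and six can be recovered in polynomial time.

The lower bounds also apply to the loss. In all the cases above, $\mathcal L(W,b)\ge\mathcal L(0,0)-o(1)$ for every $\tau<T$. Until time $T$, the denoiser gains nothing asymptotically over the Gaussian score.

### 4.3 The optimal denoiser

For Rademacher $\nu_0$, the exact score is $-x-\sigma^*(v\cdot x)v$, where [1]

$$\sigma^*(u)=\frac{e^{-t}}\Delta\Big(e^{-t}u-\tanh\frac{e^{-t}u}\Delta\Big).$$

Here $a=-e^{-4t}/\Delta^2$, $a_3=2e^{-4t}/\Delta^4$ and $\kappa=-2e^{-4t}$, so $\chi=\frac83a^2$. The diffusion time drops out of (4). With a trained skip connection and $m\to\infty$,

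$$\log T=(1+o(1))\left[\frac32\log d+\frac{3(d-m)}{4(2-m/d)\log m}\right].$$

For example, $m=d-\lfloor c\log^2d\rfloor$ gives $T=d^{3/2+3c/4+o(1)}$. One neuron represents this score exactly, yet finding the spike in polynomial time takes almost $d$ of them.

### 4.4 The role of the initialisation

The obstruction does not come from the orthogonal start.

**Proposition 4.5.** *Let $W_0$ have independent $\mathcal N(0,1/d)$ entries, let $b(0)=0$, and let $m/d\to\gamma_0\in(0,\infty)$. Suppose that either*

- *$\gamma_0<1$, with either kind of skip connection; or*
- *$\gamma_0>1$, the skip connection is frozen, and $\sigma$ is monotone.*

*Then gradient flow has $T\ge e^{\sqrt d}$ if $k=4$, and $T=\infty$ if $k\ge6$.*

The proof is in Appendix A.7.

## 5 Concluding perspectives

In this model, polynomial-time recovery needs both a width close to $d$ and a trained skip connection. Together they cancel the linear part of the network, which slows the collapse enough for cumulants of order four and six to act.

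The wide autoencoder in the experiments of [1] has a trained skip connection and $m=d=100$, exactly the threshold width. Its successful activations are of ReLU type and fall outside Assumption 4.1, so we do not claim to explain those runs. Large step sizes and Adam are also not covered.

Our positive results concern weak recovery of the direction from an orthogonal start, and the weights are still small at time $T$. The later fit of the score remains open, as does a positive result for independent weights with $m\ge d$.

## References

1. L. Bardone, C. Merger, S. Goldt. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901, 2026.
2. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
3. R. Wang. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.
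4. D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
5. W. Xu, S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034, 2023.
6. Y. Zhang, W. Xu, M. Zhou, M. Fazel, S. S. Du. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069, 2025.
7. Q. V. Le, A. Karpenko, J. Ngiam, A. Y. Ng. ICA with reconstruction cost for efficient overcomplete feature learning. *NeurIPS*, 2011.
8. Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.
9. K. Fukumizu. Effect of batch learning in multilayer neural networks. *ICONIP*, 1998.
10. H. Cui, L. Zdeborová. High-dimensional asymptotics of denoising autoencoders. *NeurIPS*, 2023.
11. L. Bardone, S. Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML*, 2024.
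12. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Details of the analysis and proofs

### A.1 Notation

Constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $\sigma$, $t$ and the law of $\nu_0$ unless stated otherwise. In particular they do not depend on $\rho\le\rho_0\le1/16$. Powers of vectors are taken entrywise. A dot denotes the *drift*, that is, the derivative along the vector field $-\nabla\mathcal L$.

The order parameters are

$$G=WW^\top,\quad \alpha=Wv,\quad q=\tfrac1m\operatorname{tr}G,\quad H=G/q-I,\quad z=\alpha/\sqrt q,$$

$$\epsilon=\|H\|_F,\quad \mu=\|z\|_\infty,\quad y=z-\tfrac12Hz,\quad \delta=b+(1-\iota)P(q).$$

Thus $\operatorname{tr}H=0$ and $\|z\|^2\le1+\epsilon$, and the normalised overlaps are $|z_i|/\sqrt{1+H_{ii}}$. For a frozen skip connection, $\delta=0$.

We work in the region

$$\mathcal D=\{0<q\le2,\ \ |b|\le3\|\sigma'\|_\infty+1,\ \ \epsilon\le\rho,\ \ \mu\le2\rho\}$$

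and measure errors by

$$\mathcal E=q\epsilon^2+q^p\mu^k .$$

Since $4p\ge k$, we have $q^p\epsilon\mu^{2p}\lesssim\mathcal E$ on $\mathcal D$.

### A.2 The radial potential

*Proof of Lemma 2.1.* Differentiating the Gaussian density gives

$$\frac{d}{dq}\mathbb E\,\Phi(\sqrt qg)=\frac1{2q}\mathbb E[(g^2-1)\Phi(\sqrt qg)].$$

This proves the formula for $V_0'$. Next, $V_1=\min_r\frac q2\mathbb E(\sigma(u)-ru)^2$, with minimiser $r=P/q$. The envelope theorem and the same computation give $V_1'$. In particular $PP'\le V_0'$.

Let $\sigma_1=\mathbb E[g\sigma(u)]$ and $\sigma_3=\mathbb E[(g^3-3g)\sigma(u)]$. Then $PP'=\sigma_1^2+\frac12\sigma_1\sigma_3$. Also $\mathbb E\sigma^2\ge\sigma_1^2+\sigma_3^2/6$ and $\mathbb E[g^2\sigma^2]\ge\sigma_1^2$. Hence $V_0'+PP'\ge\frac32(\sigma_1+\sigma_3/6)^2\ge0$. ∎

For (2), note that the leading terms of $\sigma(u)$ and $\sigma(u)-uP/q$ are $a\sqrt q\,g$ and $\frac16a_3q^{3/2}(g^3-3g)$. Then use $\mathbb E[(1+g^2)g^2]=4$ and $\mathbb E[(1+g^2)(g^3-3g)^2]=48$.

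### A.3 Expansion of the gradient

Let $u=Wx$. Gaussian integration by parts in $\xi$ gives

$$\begin{aligned}\mathcal L(W,b)-\mathcal L(0,0)&=\tfrac12\mathbb E\|F\|^2+\sum_i\mathbb E[u_i\sigma(u_i)-G_{ii}\sigma'(u_i)]\\&=\tfrac d2b^2+\sum_i\mathbb E\,\Phi_{G_{ii},b}(u_i)+\sum_{i<j}G_{ij}\,\mathbb E[\sigma(u_i)\sigma(u_j)],\end{aligned}\tag{5}$$

where $\Phi_{q,b}(u)=\frac q2\sigma(u)^2+(1+b)u\sigma(u)-q\sigma'(u)$.

The vector $u$ is the sum of $\alpha\nu$ and an independent $\mathcal N(0,G-\alpha\alpha^\top)$ vector. Each expectation in the last line of (5) is therefore a fixed function of at most five variables. We use these functions on the box

$$|G_{ii}-q|\le q/4,\qquad |G_{ij}|\le q/4,\qquad|\alpha_i|\le\sqrt q/4,$$

with $q\le2$ and $b$ bounded. There they have two properties.

- **All their derivatives are bounded, uniformly as $q\to0$.** A derivative with respect to a Gaussian covariance is an expectation of second derivatives of the integrand, and these grow polynomially.
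- **Their $\alpha$-derivatives of orders $1,\dots,k-1$ vanish at $\alpha=0$.** For Gaussian $\nu$ they would not depend on $\alpha$. Taylor expansion in $\alpha\nu$ shows that the difference from this case has order $k$.

The one-neuron term is even in $\alpha_i$, so

$$\mathbb E\,\Phi_{G_{ii},b}(u_i)=(V_0+bP)(G_{ii})-\tfrac1k\tilde\chi(G_{ii},b)\,\alpha_i^k+O(\alpha_i^{k+2}).$$

This expansion may be differentiated, and

$$\tilde\chi(q,b)=-\tfrac{\kappa}{(k-1)!}\mathbb E\,\Phi_{q,b}^{(k)}(\sqrt qg)=\chi+O(q+|b|).$$

For a pair of neurons, write $\mathbb E[\sigma(u_i)\sigma(u_j)]=G_{ij}K_1+K_2$. Here $K_2$ is the value at $G_{ij}=0$, and $K_1$ is the average of $\mathbb E[\sigma'(u_i)\sigma'(u_j)]$ along the segment from $0$ to $G_{ij}$. Since $\sigma$ is odd, $K_2$ is odd in each of $\alpha_i$ and $\alpha_j$. With $\alpha_{ij}=|\alpha_i|+|\alpha_j|$, the two properties give

$$\begin{gathered}K_1=a^2+O(q),\qquad|\partial_{\alpha_i}K_1|\lesssim\alpha_{ij}^{k-1},\\ |K_2|+|\partial_{G_{ii}}K_2|\lesssim|\alpha_i\alpha_j|\,\alpha_{ij}^{k-2},\qquad|\partial_{\alpha_i}K_2|\lesssim|\alpha_j|\,\alpha_{ij}^{k-2}.\end{gathered}\tag{6}$$

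By the chain rule, $\dot W=-AW+hv^\top$ with $A$ symmetric, where

$$\begin{aligned}A_{ij}&=2G_{ij}K_1+G_{ij}^2\,\partial_{G_{ij}}K_1+K_2\qquad(i\ne j),\\ A_{ii}&=2(V_0'+bP')(G_{ii})+O(\alpha_i^k)+2\sum_{j\ne i}\big(G_{ij}^2\,\partial_{G_{ii}}K_1+G_{ij}\,\partial_{G_{ii}}K_2\big),\\ h_i&=\tilde\chi(G_{ii},b)\,\alpha_i^{k-1}+O(|\alpha_i|^{k+1})-\sum_{j\ne i}\big(G_{ij}^2\,\partial_{\alpha_i}K_1+G_{ij}\,\partial_{\alpha_i}K_2\big),\\ \partial_b\mathcal L&=d\,b+\sum_i\big(P(G_{ii})+O(\alpha_i^k)\big).\end{aligned}\tag{7}$$

Put $f=h/\sqrt q$ and $\bar A=2(V_0'+bP')(q)$. We have the exact identity

$$\theta:=-\frac{\dot q}{2q}=\frac1m\big[\operatorname{tr}(A(I+H))-f\cdot z\big].\tag{8}$$

### A.4 Dynamics of the order parameters

Define

$$\Xi(z)=\big(1-\tfrac12\|z\|^2\big)z^{k-1}-\tfrac12\|z\|_k^k\,z .$$

**Lemma A.1.** *On $\mathcal D$,*

$$\dot y=\tilde\chi(q,b)\,q^p\,\Xi(z)+O(\mathcal E),\tag{9}$$

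$$(\epsilon^2)^{\textstyle\cdot}\le-\big(4a^2-C(q+|b|+\epsilon)\big)q\epsilon^2+Cq^p\mu^k,\tag{10}$$

$$\dot q/q=-4V'(q)-4P'(q)\delta+O(\mathcal E),\qquad \dot b=-d\,(\delta+O(\mathcal E)).\tag{11}$$

*The error in (9) is in Euclidean norm.*

*Proof.* By (6), the matrix with entries $K_2$ has Frobenius norm $O(q^{p+1}\mu^{2p})$. By Cauchy–Schwarz, the sums over $j$ in the $A_{ii}$ have total absolute value $O(q^2\epsilon^2+q^{p+2}\epsilon\mu^{2p})$. Those in the $h_i$ form a vector of norm $O(q^{p+3/2}\epsilon\mu^{2p})$.

Put $A'=A-\bar AI$. Since $V_0''=a^2+O(q)$, (7) gives

$$\|A'-2a^2qH\|_F\lesssim q(q+|b|)\epsilon+q^p\mu^{2p},\qquad f=\tilde\chi(q,b)\,q^pz^{k-1}+O(\mathcal E).\tag{12}$$

In $\operatorname{tr}A'$ and in $\sum_iP(G_{ii})-mP(q)$, the terms linear in $H$ cancel because $\operatorname{tr}H=0$. Both quantities are therefore $O(m\mathcal E)$, and so are $\operatorname{tr}(A'H)$ and $f\cdot z$. By (8), $\theta=\bar A+O(\mathcal E)$. Substituting $b=\delta-(1-\iota)P$ proves (11).

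Let $B=A-\theta I$. Then $\|B\|_{\rm op}+\|f\|\lesssim q\epsilon+q^p\mu^{2p}$, and

$$\dot z=-Bz+f,\qquad\dot H=-2B-BH-HB+fz^\top+zf^\top .$$

In $\dot y=\dot z-\frac12\dot Hz-\frac12H\dot z$, the terms $Bz$ cancel. What remains is

$$\dot y=\big(1-\tfrac12\|z\|^2\big)f-\tfrac12(f\cdot z)z+O\big(\epsilon(\|B\|_{\rm op}+\|f\|)\big),$$

which gives (9). Finally,

$$(\epsilon^2)^{\textstyle\cdot}=-4\operatorname{tr}(HA')-4\operatorname{tr}(H^2B)+4f^\top Hz\le-\big(8a^2-C(q+|b|+\epsilon)\big)q\epsilon^2+Cq^p\mu^{2p}\epsilon .$$

Young's inequality gives (10). ∎

One more variable removes $\delta$ from (11). Since $P'(0)=a\neq0$, there is a smooth $\psi$ with $\psi(0)=0$ and $1+q\psi'(q)=a/P'(q)$ for small $q$. For such $q$,

$$\Psi:=\log q+\psi(q)-4ab/d\qquad\text{satisfies}\qquad\dot\Psi=-4aV'(q)/P'(q)+O(\mathcal E).\tag{13}$$

Set $\omega=d^{-3/2}$ and $\zeta=d^{-2/3}$, so that $\omega\ll\zeta^2$.

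**Lemma A.2.** *With probability tending to one, the following holds up to and including the first exit from $\mathcal D$. All jumps of $z$, $H$, $\log q$ and $b$ have norm at most $\omega$, and*

$$\Big\|X(\tau)-X(0)-\int_0^\tau\dot X\Big\|\le\omega\qquad\text{for }X\in\{y,\ \epsilon^2,\ \log q,\ \delta,\ \Psi\}.$$

*Proof.* Only the SGD steps contribute to the left side. Measure an increment $(W',b')$ of the parameters by $\|W'\|_F/\sqrt q+|b'|$. In this norm, all the listed variables have bounded first and second derivatives near $\mathcal D$. For $H$, this holds because the derivatives of $\log q$ are $O(m^{-1/2})$ and $\|I+H\|_F=O(\sqrt m)$.

Let $R=S(x)+\xi/\sqrt\Delta$. The sample gradient is $-\sigma(Wx)R^\top-\operatorname{diag}(\sigma'(Wx))WRx^\top$ in $W$, and $-x\cdot R$ in $b$. Its size is $O(N)$, where $N=\|x\|^2+\|\xi\|^2$ and $\mathbb EN^2=O(d^2)$.

By (3) and Markov's inequality, $\sum_{j\le n}\eta^2N_j^2\le d^{-7/2}$ with probability $1-o(1)$. This bounds all jumps and the sum of the second-order Taylor remainders. The centred first-order terms, stopped at the exit time, form a martingale with second moment $O(n\eta^2d^2)=O(d^{-4})$. By Doob's inequality its supremum is at most $d^{-7/4}$ with probability $1-o(1)$. An unfinished step contributes $O(\eta d)=o(\omega)$. ∎

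By (11), $\dot\delta=-d\,\delta+O(1+d\,\mathcal E)$. Subtracting the error of Lemma A.2 from $\delta$ and solving the resulting linear equation gives

$$|\delta(\tau)|\le\|\sigma'\|_\infty e^{-d\tau}+C\sup_{[0,\tau)}\mathcal E+C/d .\tag{14}$$

### A.5 The search phase

Let $z_0=W_0v$ and $L=\log d$.

**Lemma A.3.** *With probability tending to one:*

1. *$1/(dL)\le\mu_0^2\le3L/d$ and $\|z_0\|^2=\gamma+o(1)$. If $m\to\infty$, then $\mu_0^2=(2+o(1))(\log m)/d$.*
2. *All coordinates of $z_0$ but one have modulus at most $(1-L^{-3/2})\mu_0$.*
3. *At most $d^{0.9}$ coordinates have modulus above $\mu_0/2$, and $\|z_0\|_k^k=o(\mu_0^{2p})$.*

*Proof.* We may write $z_0=(g_1,\dots,g_m)/(\sum_{j\le d}g_j^2)^{1/2}$ with independent standard Gaussians $g_j$. Item 1 is then standard.

For item 2, condition on the second largest modulus $r$ among $g_1,\dots,g_m$. The largest is distributed as $|g|$ conditioned to exceed $r$, and the hazard rate of $|g|$ at $r$ is at most $1+r$. The failure probability is therefore $O(L^{-3/2}\,\mathbb E[r+r^2])=O(L^{-1/2})$.

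If $m\le\sqrt d$, item 3 follows from $\|z_0\|=o(1)$. Otherwise $\max_{j\le m}g_j^2\ge\log m$ and $\sum_{j\le m}g_j^k=O(m)$ with probability $1-o(1)$, which gives the norm bound. The expected number of $j\le m$ with $g_j^2>\frac14\log m$ is at most $m^{7/8}$, which gives the count. ∎

From here to the end of Appendix A.6 the argument is deterministic. Define

$$s_*=\frac1{p(2-\gamma)\mu_0^{2p}} .$$

**Lemma A.4.** *Let $z(s)$, $0\le s<s_2$, be a piecewise continuous path with jumps of norm at most $\omega$. Suppose $\|z(0)-z_0\|\le\zeta$, $\|z\|^2\le1+\rho$ and $\mu\le2\rho$. Put $J(s)=\int_0^s\mu^k$ and $\bar\mu(s)=\sup_{[0,s]}\mu$, and suppose that*

$$\|z-\hat z\|\le C(\zeta+\bar\mu^2+J),\qquad\text{where }\ \hat z(s)=z_0+\int_0^s\Xi(z).\tag{15}$$

*If $\rho_0$ is small enough, then $J\lesssim\rho^2$ throughout. Moreover, there is $s_1=(1+o(1))s_*$ such that $\mu+J=o(1)$ for $s\le s_1$, and $s_2\le s_1+o(s_*)$.*

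*Proof.* By symmetry we may assume $z_{0,1}=\mu_0$. Put $\lambda=1-\frac12\|z\|^2\in[\frac13,1]$.

*Stage 1: one coordinate separates from the rest.* Define

$$\Gamma=\exp\Big(\tfrac12\int_0^s\|z\|_k^k\Big),\qquad r=\int_0^s\lambda\,\Gamma^{-2p},\qquad Z=\Gamma\hat z .$$

We compare $Z$ with the solution of $d\bar Z/dr=\bar Z^{k-1}$ started at $z_0$, namely

$$\bar Z_j(r)=z_{0,j}\big(1-2p\,r\,z_{0,j}^{2p}\big)^{-1/(2p)}.$$

Its first coordinate reaches $L\mu_0$ at $r_1=(1-L^{-2p})/(2p\mu_0^{2p})$. By item 2 of Lemma A.3, all the others then have modulus at most $L^{3/4}\mu_0$. Splitting the coordinates of $z_0$ at $\mu_0/2$ and using item 3 gives

$$2\int_0^{r_1}\|\bar Z\|_k^k\,dr=\|\bar Z(r_1)\|^2-\|z_0\|^2\le d^{0.9}L^2\mu_0^2+C\|z_0\|_k^k/\mu_0^{2p}=o(1).\tag{16}$$

Consider the initial interval on which $r\le r_1$, $\Gamma\le2$ and $\|\Gamma z-\bar Z\|\le\mu_0$. There $\mu\le2\bar Z_1\le2L\mu_0$ and $s\lesssim\mu_0^{-2p}$. Hence $\bar\mu^2+J\lesssim L^k\mu_0^2\ll\zeta$, and (15) gives $\|z-\hat z\|\lesssim\zeta$. Direct differentiation now yields

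$$\frac{dZ}{dr}=(\Gamma z)^{k-1}+O(\zeta\bar Z_1^{2p}),\qquad\text{so}\qquad\frac d{dr}\|Z-\bar Z\|\le C\bar Z_1^{2p}\big(\|Z-\bar Z\|+\zeta\big).$$

Since $\int_0^{r_1}\bar Z_1^{2p}dr=\log L$, Grönwall's inequality gives $\|\Gamma z-\bar Z\|\le\zeta L^C\ll\mu_0$. By (16), and since $r_1(\zeta L^C)^k=o(1)$, we get $\Gamma=1+o(1)$ and $\|z\|^2=\gamma+o(1)$.

The interval can therefore end only at $r=r_1$ or at $s_2$. On it, $r=(1-\gamma/2+o(1))s$. If it ends at $s_2$, take $s_1=\max(s_*,s_2)$, and the proof is complete. Otherwise let $s_1$ be the time at which $r=r_1$.

*Stage 2: that coordinate grows quickly.* Put $M=\hat z_1$. At $s_1$ we have $M=(1+o(1))L\mu_0$, and the other coordinates of $\hat z$ are $o(M)$. Consider the interval after $s_1$ on which

$$\max_{j\ne1}|\hat z_j|\le M/2,\qquad\|z-\hat z\|\le M/100 .$$

There $|z_j|\le0.52\,z_1$ for $j\ne1$. Hence $\|z\|_k^k\le z_1^{2p}\big(4\rho^2+0.52^2(1+\rho)\big)\le z_1^{2p}/3$, and

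$$dM/ds\ge\tfrac12\lambda z_1^{k-1}\ge cM^{k-1}.\tag{17}$$

When $|\hat z_j|=M/2$, the growth rate of $|\hat z_j|$ is at most $0.52^3\lambda z_1^{k-1}$. This is less than half that of $M$, so the first condition persists.

By (17), $J\lesssim\zeta+M^2$. Also $\bar\mu\lesssim M\le3\rho$. Hence (15) gives $\|z-\hat z\|\le C(\zeta+M^2)\le M/200$ for small $\rho_0$, so the second condition persists too.

Integrating (17) gives $s_2-s_1\lesssim(L\mu_0)^{-2p}=o(s_*)$. ∎

### A.6 Proof of Propositions 4.2–4.4

We use Lemma A.1 in the integrated form provided by Lemma A.2.

*Step 1: the initial contraction.* Fix a time horizon and, in this step only, let constants depend on it. Suppose that the path is in $\mathcal D$ and $\mu\le2\mu_0$.

Since $\mu_0^4\ll\omega$, (10) and Grönwall's inequality give $\epsilon^2=O(\omega)$, and so $\mathcal E=O(\omega)$. By (9), $\|z-z_0\|=O(\sqrt\omega+\mu_0^2)=o(\zeta)$. By (11) and (14), $q$ stays within $O(1/d)$ of the solution of $\dot q=-4qV'(q)$ with $q(0)=1$. These bounds and (14) show that the supposition holds up to the horizon.

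By Lemma 2.1, that solution decreases to zero, uniformly in $\iota$. Letting the horizon grow slowly with $d$, we obtain a time $\tau_1\le L$ with

$$1/L\le q_1:=q(\tau_1)=o(1),\qquad\epsilon\le\zeta\ \text{ and }\ \|z-z_0\|\le\zeta\ \text{ on }[0,\tau_1].$$

*Step 2: the neurons stay nearly orthogonal.* Let $\tau_2$ be the first time after $\tau_1$ at which the path leaves $\mathcal D$ or $q>2q_1$. On $[\tau_1,\tau_2)$ we have $\mathcal E=o(1)$. By (14), $b=o(1)$, and so $\tilde\chi=\chi+o(1)$. Introduce the clock

$$s(\tau)=\int_{\tau_1}^\tau\tilde\chi(q,b)\,q^p,$$

and define $J$ and $\bar\mu$ as in Lemma A.4.

For small $\rho_0$, (10) bounds the drift of $\epsilon^2$ by $-2a^2q\epsilon^2+Cq^p\mu^k$. This has two consequences:

$$\int_{\tau_1}^\tau\mathcal E\lesssim\zeta^2+J,\qquad\epsilon\lesssim\zeta+\bar\mu^2 .\tag{18}$$

The first follows by integration. For the second, the drift is negative whenever $\epsilon^2>C\mu^4$. So after the last time at which $\epsilon^2\le\zeta^2+C\bar\mu(\tau)^4$, it can increase by only $O(\omega)$.

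Since $\|z-y\|\le\epsilon$, (9) and (18) imply (15). Lemma A.4 therefore applies with $s_2=s(\tau_2)$.

*Step 3: converting the clock into training time.* Put

$$\tilde q=q_1\exp\Big(-\int_{\tau_1}^\tau\frac{4aV'(q)}{P'(q)}\Big).$$

By (13) and (18), $|\log(q/\tilde q)|\le o(1)+CJ$. For small $\rho_0$ this gives $q\le\frac32q_1$, and (18) gives $\epsilon\le\rho/2$. So $\tau_2$ can be finite only if $\mu$ reaches $2\rho$, in which case $T<\tau_2$.

Define

$$\mathsf S(x)=\frac\chi4\int_x^{q_1}\frac{q^{p-1}}{U(q)}\,dq,\qquad\mathsf T(x)=\frac14\int_x^{q_1}\frac{dq}{q\,U(q)} .$$

By (2),

$$\frac{d\,\mathsf S(\tilde q)}{ds}=e^{o(1)+O(J)},\qquad\frac{d\,\mathsf T(\tilde q)}{d\tau}\asymp1 .\tag{19}$$

Moreover $\mathsf T(x)\asymp1/U(x)$ for $x\le q_1/2$. In particular $q$ cannot vanish in finite time.

*Step 4: the cases without recovery.* If $p\ge2$ and $\iota>0$, then $\iota\ge1/d$, and

$$\mathsf S(0)\lesssim\int_0^1\frac{dq}{\iota+q^2}\lesssim\sqrt d .$$

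If $p\ge4$ and $\iota=0$, then $\mathsf S(0)=O(1)$. In both cases $s_*\gtrsim(d/L)^2$, so (19) gives $s_2=o(s_*)$. By Lemma A.4, $\mu=o(1)$ throughout. Hence $\tau_2=T=\infty$.

*Step 5: the cases with recovery.* In all other cases $\mathsf S(0)=\infty$. If $\tau_2$ were infinite, (19) would force $\tilde q\to0$ and $s\to\infty$, contrary to Lemma A.4. So $T<\tau_2<\infty$.

At time $T$ we have $\mu\ge\rho/2$, so $s_1\le s(T)\le s_1+o(s_*)$. Recall that $J=o(1)$ before $s_1$ and $J=O(1)$ afterwards. With $x=\tilde q(T)$, (19) gives

$$\mathsf S(x)=(1+o(1))s_*,\qquad T\asymp1/U(x).\tag{20}$$

Suppose $\iota=0$. Then $s_*=(1+o(1))\,p^{-1}(d/(2L))^p$, $T\asymp x^{-3}$, and

$$\mathsf S(x)=\frac{3\chi}{4a_3^2}\int_x^{q_1}q^{p-4}\,dq .$$

- For $p=1$, this gives $x^{-2}\asymp d/L$.
- For $p=2$, it gives $x^{-1}\asymp(d/L)^2$.
- For $p=3$, it gives $\log(1/x)=(1+o(1))\,a_3^2(d/L)^3/(18\chi)$.

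This proves Propositions 4.2 and 4.4, and (4) for $\iota=0$.

Now suppose $p=1$ and $\iota>0$. Put $\beta=3\iota a^2/a_3^2$ and $\Upsilon=4\iota a^2s_*/\chi$, which is the second term in the bracket of (4). Since $q_1\ge1/L$,

$$\mathsf S(x)=\frac\chi{8\iota a^2}\log\Big(1+\frac\beta{x^2}\Big)+O(L^2).$$

By (20), $1+\beta/x^2=e^{2\Upsilon'}$ for some $\Upsilon'=(1+o(1))\Upsilon$. Therefore

$$x^{-2}\asymp s_*\,\frac{e^{2\Upsilon'}-1}{\Upsilon'},\qquad U(x)\asymp x^3e^{2\Upsilon'},$$

and

$$\log T=\tfrac32\log s_*+\Upsilon'+O(\log(2+\Upsilon')).$$

As $s_*=d^{1+o(1)}$, this is (4). ∎

For the statement about the loss, the first line of (5) gives

$$\mathcal L(W,b)-\mathcal L(0,0)\ge-C\|\alpha\|_k^k\ge-Cq^{p+1}\mu^{2p}.$$

The right side is $o(1)$ before $T$, because $\mu=o(1)$ until $\tau_1$ and $q=o(1)$ afterwards.

### A.7 Independent initial weights

*Proof of Proposition 4.5.* Constants may now depend on $\gamma_0$, and all matrix norms are operator norms unless marked. Put $\ell=\sqrt{(\log d)/d}$. We use two standard facts [12].

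- The singular values of $W_0$ lie within $o(1)$ of $[\,|1-\sqrt\gamma|,\,1+\sqrt\gamma\,]$, with probability $1-o(1)$.
- A function of a uniformly random element of $SO(m)$ that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $r$ with probability at most $2e^{-cmr^2}$.

*Step 1: a family of reference weights.* For $\vartheta\ge0$, let $X_\vartheta$ be the positive multiple of $(I+\vartheta W_0W_0^\top)^{-1/2}W_0$ with $\|X_\vartheta\|_F^2=m$. Put $H_\vartheta=X_\vartheta X_\vartheta^\top-I$.

The law of $W_0$ is invariant under left multiplication by $SO(m)$. So the two facts show that all entries of $H_\vartheta$, of $H_\vartheta^2-\frac1m\operatorname{tr}(H_\vartheta^2)I$ and of $X_\vartheta v$ are $O(\ell)$, and that $\|X_\vartheta v\|_6=O(d^{-1/3})$. These bounds hold for all $\vartheta$ at once, by a union bound over a grid, because $X_\vartheta$ is Lipschitz in $\vartheta/(1+\vartheta)$.

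The law of large numbers gives $\frac1m\operatorname{tr}H_0^2=\gamma+o(1)$. The map $x\mapsto x/(1+\vartheta x)$ is increasing and its ratio to $x$ is decreasing. So for $\gamma_0<1$ the spectrum of $I+H_\vartheta$ is majorised by that of $I+H_0$, and $\frac1m\operatorname{tr}H_\vartheta^2\le\gamma+o(1)$.

Define

$$\varrho=\ell+\inf_\vartheta\|W/\sqrt q-X_\vartheta\|,\qquad\varsigma=\tfrac1m\operatorname{tr}H^2 .$$

We work on the initial interval on which $\varrho\le\ell\log d$, $q\le2$ and $|\delta|\le(\|\sigma'\|_\infty+1)q$. If $k=4$, we also require $\tau\le e^{\sqrt d}$. On this interval the singular values of $W$ are of order $\sqrt q$, and

$$H_{ij}=O(\varrho),\quad(H^2)_{ii}=\varsigma+O(\varrho),\quad\mu=O(\varrho),\quad\|z\|_6^3=O(1/d),\quad\|z\|_4^2=O(d^{-1/2}).$$

*Step 2: the gradient.* Let $\hat a(q)=P(q)/q=\mathbb E\sigma'(\sqrt qg)$. At $\alpha=0$ the function $K_1$ is even in $G_{ij}$. Hence

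$$K_1=\hat a(G_{ii})\hat a(G_{jj})+O(G_{ij}^2+\alpha_{ij}^4),\qquad\partial_{G_{ij}}K_1=O(|G_{ij}|+\alpha_{ij}^4),$$

and the first expansion may be differentiated in $G_{ii}$.

Insert these into (7). The off-diagonal remainders are $O(|G_{ij}|^3+q^2\mu^4)$, so their row sums are $O(q^2\varrho)$. The sum over $j$ contributes $2\hat a\hat a'q^2\varsigma+O(q^2\varrho)$ to $A_{ii}$, where $\hat a=\hat a(q)$. Since $V_0''+bP''=\hat a^2+O(q)$, we obtain

$$A=\big(\bar A+2\hat a\hat a'q^2\varsigma\big)I+2\hat a^2qH+O(q^2\varrho).\tag{21}$$

By (6) and Cauchy–Schwarz, the sum over $j$ in $h_i$ is $O\big(q^{5/2}(\mu^3+z_i^2+\|z\|_6^3)\big)$. Hence $\|f\|\lesssim q^p/d+q^2\ell$. For a scalar $\lambda(\tau)$, we conclude that

$$\dot W=-(\lambda I+2\hat a^2G)W+O(\sqrt q\,\mathcal R),\qquad\mathcal R=q^2\varrho+q^p/d .\tag{22}$$

*Step 3: the collapse.* By (8) and (21),

$$\dot q/q=-4\big[V_0'+(\varsigma-1+\iota)PP'\big]-4P'\delta+O(q\varrho).$$

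If $\gamma_0<1$, then $|\varsigma-1+\iota|\le\gamma_0+o(1)$, and Lemma 2.1 bounds the bracket below by $cV_0'$. If the skip connection is frozen and $\sigma$ is monotone, then $PP'\ge0$, and the bracket is at least $V_0'$. Also $V_0'\ge cq$ on $(0,2]$.

By (7), the drift of $\delta/q$ is $-d\,\delta/q+O(d\varrho)$. Hence $|\delta|/q\le\|\sigma'\|_\infty e^{-d\tau}+o(1)$. The drift of $1/q$ is therefore at least $c-Ce^{-d\tau}$, and

$$q(\tau)\le\frac{1+o(1)}{1+c\tau}.\tag{23}$$

In particular $\int_0^\tau\mathcal R=o(1)$.

*Step 4: the weights stay near the reference family.* The first term of (22) changes only the singular values of $W$. Since $W$ is well conditioned, its polar factor moves at speed $O(\mathcal R)$.

Let $Q$ be whichever of $WW^\top$ and $W^\top W$ has the smaller size. By (22), it satisfies a perturbed Riccati equation, which for the inverse reads

$$\frac{d}{d\tau}Q^{-1}=2\lambda Q^{-1}+4\hat a^2I+O(\mathcal R\|Q^{-1}\|).$$

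Put $Y=e^{-2\int\lambda}Q^{-1}$ and $\vartheta(\tau)=\int_0^\tau4\hat a^2e^{-2\int\lambda}$. Since $\vartheta$ is non-decreasing, Grönwall's inequality gives

$$\|Y-Q(0)^{-1}-\vartheta I\|\lesssim(1+\vartheta)\int_0^\tau\mathcal R .$$

The matrix $X_\vartheta$ has the polar factor of $W_0$, and its smaller Gram matrix is proportional to $(Q(0)^{-1}+\vartheta I)^{-1}$. Therefore $\varrho\le\ell+C\int_0^\tau\mathcal R$. By (23), $\int q^2=O(1)$, so a second use of Grönwall's inequality gives

$$\varrho(\tau)\lesssim\ell+\frac1d\int_0^\tau q^p .$$

By (23), the right side is $O(\ell)$ for $\tau\le e^{\sqrt d}$ if $p=1$, and for all $\tau$ if $p\ge2$. The three conditions on $\varrho$, $q$ and $\delta$ therefore persist. All normalised overlaps remain $O(\ell)$ over this range of times. ∎
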